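# Recovering the effective rank via a penalized probabilistic principal component analysis: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Craiu estimate the effective rank of a data matrix by maximizing a penalized profile likelihood. Their main theoretical result states that some value of the tuning parameter makes the true rank the maximizer. It is printed without a condition on the number of observations, although the five supporting lemmas end in a large-sample limit. We prove the large-sample statement in a few lines, using only the inequality of arithmetic and geometric means, a first-order expansion and the law of large numbers. The tuning parameter can be taken non-random, and the maximizer is unique and global. We also show that the finite-sample reading is false: when observations outnumber variables, it fails with positive probability for every rank in the stated range except the largest. In its place we give an explicit interval of successful tuning parameters, which is non-empty with probability tending to one.

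**Keywords:** consistency; effective rank; penalization; probabilistic principal component analysis; profile likelihood.

## 1. Introduction

Let $X\in\mathbb R^{n\times m}$ be a data matrix with independent columns
$$X_j\sim\mathcal N(0,\Phi),\qquad \Phi=WW^T+\zeta^2I_n,\qquad j=1,\dots,m, \tag{1}$$
where $\zeta^2>0$ and $W$ has rank $k<n$. This is the probabilistic principal component analysis (PPCA) model of Tipping and Bishop [1]. The parameter to be recovered is the *effective rank* $k$.

Likelihood methods for this task fall into roughly three groups. The first tests whether the trailing eigenvalues are equal, as in Lawley [2]. The second approximates a marginal likelihood, by Laplace's method in Minka [3] and by singular learning theory in Drton et al. [4]. The third maximizes a penalized likelihood. For penalties that count parameters, consistency was established by Wax and Kailath [5] and Zhao et al. [6] when $n$ is fixed, and by Bai et al. [7] when $n$ grows.

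Deng and Craiu [8] introduced the penalty $\operatorname{rank}(W)\log\zeta^2$, which involves the noise variance as well as the rank. It leads to a criterion $l_p(q;\tilde\delta)$ in the candidate rank $q$, recalled in Section 3. Their Proposition 3.1 (Proposition 2 in the first arXiv version) makes the following assertion.

> **(DC)** Under model (1) with $1<k<n$ and a positive semi-definite sample covariance, some $\tilde\delta_o\in(0,1-1/n)$ makes $k$ a maximizer of $q\mapsto l_p(q;\tilde\delta_o)$.

Appendix B of [8] organizes the argument into five lemmas. They cover monotonicity in $\tilde\delta$, curvature of adjacent differences, the passage from a local to a global maximum, bounds on an interval of tuning parameters, and the limit of those bounds as $m\to\infty$. The non-emptiness of the interval is attributed to the proof of the last lemma. Our comparison relies on that appendix; we have not examined the separate supplementary proofs.

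Here we prove (DC) as a large-sample statement, with no preliminary lemma. The idea is to compare the candidate ranks at the population eigenvalues, fix the tuning parameter there, and only then pass to the sample. We do not prove (DC) for every finite sample, because that reading is false, as we show.

The separate treatment of underfitting and overfitting, with the inequality of means handling the former, is classical [5,6]. What we add is the observation that the penalty of [8] is linear in the rank to first order on the overfitted models, together with the two finite-sample results.

Section 2 fixes notation. Section 3 states the main result and its finite-sample counterpart, Section 4 gives the counterexample, and Section 5 concludes. The whole proof of the main result is Appendix A. The other statements are proved in Appendix B.

## 2. Probabilistic principal components analysis

The eigenvalues of $\Phi$ are
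$$\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}=\dots=\lambda_n=\zeta^2. \tag{2}$$
Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n\ge0$ be those of the sample covariance matrix $\hat\Phi$. For $1\le q\le n-1$, put
$$\hat\zeta_q^2=\frac1{n-q}\sum_{i>q}\hat\lambda_i,\qquad L_q=-\log\hat\zeta^2_q .$$
When $\hat\zeta_q^2>0$, the profile log-likelihood at rank $q$ is [1]
$$l_p(q)=-\frac m2\Big\{n\log(2\pi)+n+\sum_{i\le q}\log\hat\lambda_i+(n-q)\log\hat\zeta_q^2\Big\}. \tag{3}$$

As in Section 2 of [8], the model is posed on the standardized scale, and the rows of $X$ (but not its columns) are centred and scaled. Thus $\Phi$ and $\hat\Phi$ have unit diagonal, and $\zeta^2=1-\operatorname{tr}(WW^T)/n<1$. Remark 2 removes this convention. In all limits $\Phi$ is fixed and $m\to\infty$, so $\hat\Phi\to\Phi$ almost surely by the strong law of large numbers.

## 3. Effective rank selection based on the penalized profile likelihood

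### 3.1. Existence of a suitable tuning parameter

Write $\delta=n\tilde\delta>0$ throughout, and let $u_q=\delta q/(n-q)$. The penalized estimator of the noise variance is $\tilde\zeta_q^2=\hat\zeta_q^2/(1-u_q)$. We call $q$ *admissible* if $\hat\zeta_q^2>0$ and $u_q<1$. The criterion of [8] is defined for exactly these $q$. After collecting terms, it reads
$$\frac2m\,l_p(q;\tilde\delta)=\frac2m\,l_p(q)-\delta qL_q+R_q,\qquad R_q=(n-q)\{u_q+(1-u_q)\log(1-u_q)\}. \tag{4}$$
Maximization is over all admissible $q$.

**Proposition 3.1.** *Assume model (1) with $1\le k<n$. There is a constant $\tilde\delta_*\in(0,1-1/n)$, depending only on $\Phi$, such that the following holds for each $\tilde\delta_o\in(0,\tilde\delta_*)$. With probability one, for all sufficiently large $m$, every $q\in\{1,\dots,n-1\}$ is admissible and $k$ is the unique maximizer of $l_p(q;\tilde\delta_o)$.*

The proof is in Appendix A.

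*Remark 1.* The proof uses only (2), $\zeta^2<1$ and $\hat\Phi\to\Phi$. It therefore covers non-Gaussian or dependent observations whenever the sample covariance converges to $\Phi$ almost surely.

*Remark 2.* Suppose that neither the model nor the data are standardized. If $\zeta^2<1$, Proposition 3.1 holds unchanged. If $\zeta^2\ge1$, any fixed $\tilde\delta_o\in(\frac1{k+1}-\frac1n,\frac1k-\frac1n)$ almost surely selects $k$ for all large $m$ (Appendix B.4). This case is degenerate, since larger ranks are then inadmissible. It does show that the large-sample form of (DC) holds for every $\zeta^2>0$.

### 3.2. An explicit range of tuning parameters and the voting strategy

In a finite sample, the relevant quantities are the successive gains in likelihood,
$$g_q=\frac2m\{l_p(q)-l_p(q-1)\}.$$
The next result is deterministic and allows $\hat\Phi$ to be singular.

**Proposition 3.2.** *Let $\hat\Phi$ be positive semi-definite with trace $n$ and rank $Q+1$. Suppose that $2\le k\le Q$ and $L_k>0$. Put $\gamma=\max_{k<q\le Q}g_q$, with $\gamma=0$ if $k=Q$. If*
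$$\frac{2\gamma}{L_k}<n\tilde\delta<\min\Big\{\frac{g_k}{2kL_k},\ \frac{(n-k)L_k}{4n^2}\Big\}, \tag{5}$$
*then $\tilde\delta\in(0,1-1/n)$, and $k$ is admissible and is the unique maximizer of $l_p(q;\tilde\delta)$.*

*Under model (1) with true rank $k$, the left side of (5) is $O_p(1/m)$, and the right side converges almost surely to a positive constant.*

The proof is in Appendix B.2.

*Remark 3.* The ratio of the upper to the lower end of (5) diverges in probability. Deng and Craiu use this property of their own interval (Lemma B.5 of [8]) to motivate a vote over a logarithmic grid. Here it follows that $\tilde\delta=m^{-\theta}$ selects $k$ with probability tending to one, for each $\theta\in(0,1)$. A vote over a fixed number $T\ge5$ of log-equispaced points from $1/m$ to $1$ is therefore consistent. We make no claim about the data-dependent grid used in [8].

## 4. Failure of the unconditional statement in finite samples

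The next result shows that a qualification such as "for all sufficiently large $m$", or a condition on the sample such as (5), is unavoidable.

**Proposition 4.1.** *Assume model (1) with $m>n$ and $1<k<n$. Let $E$ be the event that $k$ maximizes $l_p(q;\tilde\delta)$ for some $\tilde\delta\in(0,1-1/n)$. Then $P(E)=1$ if and only if $k=n-1$. If $k\le n-2$, then with positive probability, for every $\tilde\delta>0$ at which $k$ is admissible, one of $k-1$ and $k+1$ is admissible and has a strictly larger value of the criterion.*

The proof is in Appendix B.3.

The obstruction is a near tie between $\hat\lambda_k$ and $\hat\lambda_{k+1}$. The $(k+1)$th component then gains more likelihood than the $k$th. When the trailing eigenvalues are small, the penalty charges almost the same for both. For $n=4$ and $k=2$, every sample spectrum close enough to $(3.895,\,0.05,\,0.05,\,0.005)$ is a counterexample.

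*Remark 4.* Two narrower ranges appear in [8]: $\tilde\delta<(1/q-1/n)(1-\hat\zeta_q^2)$, and the set $G(q)$ of their Lemma B.2. Propositions 3.1 and 4.1 remain true if the candidates $q$ are restricted by either one (Appendix B.4).

## 5. Concluding remarks

At the population eigenvalues, omitting a signal component costs a fixed amount of likelihood, while adding a noise component gains nothing and is charged $\delta\log(1/\zeta^2)$ to first order. These two facts are enough to prove the result of Deng and Craiu in large samples. At a fixed sample size, a successful tuning parameter need not exist, and condition (5) guarantees one. We have not optimized its constants.

## Appendix A. Proof of Proposition 3.1

Let $\delta<1/(n-1)$, so that every $q$ is admissible when the eigenvalues are positive. By (3) and (4),
$$D_q=\frac2m\{l_p(k;\tilde\delta)-l_p(q;\tilde\delta)\}$$
is then a continuous function of the eigenvalues that does not involve $m$. We need $D_q>0$ for all $q\ne k$.

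First evaluate $D_q$ at the population eigenvalues (2), and let $\delta\downarrow0$. Since $u+(1-u)\log(1-u)=O(u^2)$, each $R_q$ is $O(\delta^2)$.

If $q>k$, then $\hat\zeta_q^2=\hat\zeta_k^2=\zeta^2$ and $l_p(q)=l_p(k)$. Hence
$$D_q=\delta(q-k)\log(1/\zeta^2)+O(\delta^2).$$
The leading term is positive because $\zeta^2<1$.

If $q<k$, then
$$D_q=(n-q)\log\Big(\frac1{n-q}\sum_{i>q}\lambda_i\Big)-\sum_{i>q}\log\lambda_i+O(\delta).$$
The leading term is positive by the inequality of arithmetic and geometric means, which is strict because $\lambda_k>\lambda_n$.

So there is a positive $\tilde\delta_*<1/\{n(n-1)\}$ such that, for each $\tilde\delta_o\in(0,\tilde\delta_*)$, all $D_q$ with $q\neq k$ are positive at $(\lambda_1,\dots,\lambda_n)$. Fix such a $\tilde\delta_o$. By continuity, these finitely many strict inequalities persist on a neighbourhood of $(\lambda_1,\dots,\lambda_n)$ in $(0,\infty)^n$. Almost surely $\hat\Phi\to\Phi$, so $(\hat\lambda_1,\dots,\hat\lambda_n)$ lies in that neighbourhood for all large $m$. ∎

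## Appendix B. Proofs of the remaining results

### B.1. A lemma

We keep the notation $D_q$. By (4), for admissible $k$ and $q$,
$$D_q=\frac2m\{l_p(k)-l_p(q)\}+\delta(qL_q-kL_k)+R_k-R_q. \tag{B1}$$

**Lemma B.1.** *For the indices $q$ with $\hat\zeta_q^2>0$, the following hold.*

*(a) $L_q$ is non-decreasing in $q$, and $L_q\ge0$ if $\operatorname{tr}\hat\Phi=n$.*

*(b) If $q$ is admissible, then $0\le R_q\le\delta^2q^2/(n-q)\le\delta q$.*

*(c) If $q\ge2$ and $x=\hat\lambda_q/\hat\zeta_q^2$, then $0\le g_q\le(x-1)^2/2$, and $g_q>0$ if $x>1$.*

*Proof.* (a) The tail averages of a non-increasing sequence are non-increasing, and none exceeds the overall average.

(b) For $0\le u<1$ we have $-u/(1-u)\le\log(1-u)\le-u$. Hence $0\le u+(1-u)\log(1-u)\le u^2\le u$.

(c) Put $N=n-q+1\ge2$. Then $x\ge1$ and $\hat\zeta_{q-1}^2=\hat\zeta_q^2\{1+(x-1)/N\}$, so (3) gives
$$g_q=N\log\hat\zeta^2_{q-1}-(N-1)\log\hat\zeta^2_q-\log\hat\lambda_q=N\log\Big(1+\frac{x-1}N\Big)-\log x. \tag{B2}$$
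Bernoulli's inequality gives the lower bound and its strictness. The upper bound follows from $g_q\le x-1-\log x\le(x-1)^2/2$. ∎

The inequality $g_q\ge0$ is also Proposition 2.1 of [8].

### B.2. Proof of Proposition 3.2

By (B2) and Lemma B.1(a),
$$g_k=(n-k)(L_k-L_{k-1})-\log(\hat\lambda_k/\hat\zeta^2_{k-1})\le(n-k)L_k.$$
Thus (5) implies $0<\delta<(n-k)/(2k)$. Hence $k$ is admissible and $\tilde\delta<1-1/n$.

Let $q\ne k$ be admissible. The positive integers $|q-k|$ and $n-q$ have sum at least $n-k$, so their product is at least $(n-k)/2$. By Lemma B.1(b) and (5),
$$R_q\le\frac{\delta^2n^2}{n-q}\le\frac{2\delta^2n^2|q-k|}{n-k}\le\frac12\,\delta L_k|q-k|.$$
Inserting this in (B1) and using Lemma B.1 gives
$$D_q\ge\begin{cases}(q-k)\big(\tfrac12\delta L_k-\gamma\big),& q>k,\\[2pt] g_k-\tfrac32\,\delta kL_k,& q<k.\end{cases}$$
Both bounds are positive by (5).

Under model (1), $L_k\to\log(1/\zeta^2)>0$ almost surely. Since $\lambda_k>\zeta^2$, Lemma B.1(c) shows that $g_k$ also has a positive limit. The central limit theorem, with the delta method for the standardization, gives $\|\hat\Phi-\Phi\|=O_p(m^{-1/2})$ in operator norm. Weyl's inequality $|\hat\lambda_i-\lambda_i|\le\|\hat\Phi-\Phi\|$ and Lemma B.1(c) then give
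$$\gamma\le\tfrac12(\hat\lambda_{k+1}/\hat\lambda_n-1)^2=O_p(1/m).\qquad∎$$

### B.3. Proof of Proposition 4.1

*Step 1: every positive spectrum with sum $n$ is in the support.* Horn's theorem [9] states that if a real vector $v$ majorizes $d$, then some real symmetric matrix has eigenvalues $v$ and diagonal $d$. Every positive vector $v$ with sum $n$ majorizes $(1,\dots,1)$, so it is the spectrum of a correlation matrix $C$.

Since $m>n$, there is an $n\times m$ matrix $V$ whose rows are orthonormal and each sum to zero. The data matrix $X=\sqrt m\,C^{1/2}V$ has $\hat\Phi=C$. The sample eigenvalues are continuous near this matrix, and $X$ has an everywhere positive density. Hence every neighbourhood of $v$ has positive probability.

*Step 2: a sufficient condition for failure.* Let $2\le k\le n-2$, let all the eigenvalues be positive, and put
$$\alpha=\frac{g_k}{L_k-k},\qquad \beta=\frac{g_{k+1}}{(k+1)L_{k+1}-kL_k+k}.$$
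Suppose that
$$L_k>k,\qquad \alpha<\beta,\qquad \alpha<\frac n{k+1}-1. \tag{B3}$$
Both denominators are then positive. Take any $\delta>0$ at which $k$ is admissible. Then $k-1$ is admissible too, and (B1) and Lemma B.1 give
$$D_{k-1}\le g_k-\delta(L_k-k).$$
This is negative if $\delta>\alpha$. If instead $\delta\le\alpha$, then $k+1$ is admissible and $\delta<\beta$, so
$$D_{k+1}\le-g_{k+1}+\delta\{(k+1)L_{k+1}-kL_k+k\}<0.$$
In either case a neighbour of $k$ has a strictly larger value of the criterion.

*Step 3: a spectrum satisfying (B3).* For small $\varepsilon>0$, take
$$\hat\lambda_k=\hat\lambda_{k+1}=2\varepsilon,\qquad \hat\lambda_{k+2}=\dots=\hat\lambda_n=\varepsilon,$$
and let the first $k-1$ eigenvalues share the rest of the total $n$ equally. Put $r=n-k\ge2$. The tie $\hat\lambda_k=\hat\lambda_{k+1}$ gives
$$2r\hat\zeta_k^2=(r+1)\hat\zeta_{k-1}^2+(r-1)\hat\zeta_{k+1}^2,$$
and $\hat\zeta_{k-1}^2>\hat\zeta_{k+1}^2$. By (B2) and the strict concavity of the logarithm,
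$$g_{k+1}-g_k=2r\log\hat\zeta_k^2-(r+1)\log\hat\zeta_{k-1}^2-(r-1)\log\hat\zeta_{k+1}^2>0.$$

The numbers $g_k$, $g_{k+1}$ and $L_{k+1}-L_k$ do not depend on $\varepsilon$, whereas $L_k\to\infty$ as $\varepsilon\downarrow0$. Hence $\alpha\to0$ and $\alpha/\beta\to g_k/g_{k+1}<1$, so (B3) holds for small $\varepsilon$. The inequalities are strict and persist on a neighbourhood of this spectrum. By Step 1, they hold with positive probability.

For the numerical example in Section 4, $L_2\approx3.594$, $L_3\approx5.298$, $g_2\approx0.126$ and $g_3\approx1.107$. Thus $\alpha\approx0.079$ and $\beta\approx0.103$, and (B3) holds.

*Step 4: the case $k=n-1$.* The matrix $\hat\Phi$ is similar to $\operatorname{diag}(S)^{-1}S$, where $S$ is the unscaled sample covariance. Its determinant and the discriminant of its characteristic polynomial are therefore rational functions of $X$. By Step 1 neither vanishes identically, so the eigenvalues are almost surely positive and distinct. Lemma B.1(c) then gives $l_p(n-1)>l_p(q)$ for all $q<n-1$. By (4), these inequalities persist for all sufficiently small $\tilde\delta>0$. ∎

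### B.4. Details for Remarks 2 and 4

*Remark 2.* Let $\zeta^2\ge1$ and choose $\tilde\delta_o$ as stated. Almost surely, for large $m$, the admissible ranks are exactly $1,\dots,k$, and $\hat\zeta_q^2>1$ for all $q<k$ by (2). For admissible $q$, define
$$f_q(s)=n\log(2\pi)+\sum_{i\le q}(1+\log\hat\lambda_i)+(n-q-\delta q)\log s+\frac1s\sum_{i>q}\hat\lambda_i .$$
Differentiation shows that $f_q$ is minimized over $s>0$ at $s=\tilde\zeta_q^2$. By (4), the minimum is $-\frac2m l_p(q;\tilde\delta_o)$. For $q<k$ and $s=\tilde\zeta_q^2>1$,
$$f_q(s)-f_k(s)=\sum_{i=q+1}^k\Big(\frac{\hat\lambda_i}s-1-\log\frac{\hat\lambda_i}s+\delta\log s\Big)>0.$$
Hence $\min f_k<\min f_q$, as required.

*Remark 4.* For a positive spectrum with sum $n$, the two restrictions can be written as $1+\delta<b_q$ and $1+\delta<c_q$, where
$$b_q=\frac1q\sum_{i\le q}\hat\lambda_i,\qquad c_q=\frac{n}{\sum_{i=1}^n\min(1,\hat\lambda_i/\hat\lambda_q)}.$$
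Both quantities are continuous in the eigenvalues, non-increasing in $q$, less than $n/q$, and greater than $1$ when $\hat\lambda_q>\hat\lambda_n$.

Thus $k$ remains a candidate for small $\delta$, both in Appendix A and in Step 4. In Step 2, $k-1$ is a candidate whenever $k$ is. In Step 3, as $\varepsilon\downarrow0$, we have $b_{k+1}\to n/(k+1)>1$ and $c_{k+1}=2n/(n+k+1)>1$, while $\alpha\to0$. For small $\varepsilon$, and on a neighbourhood of that spectrum, $k+1$ is therefore a candidate whenever $\delta\le\alpha$. The rest of each proof is unchanged.
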